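\documentclass[reqno,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\Var}{Var}
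\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\erfc}{erfc}

\title{A Conditional Kesten--Stigum Threshold for Testing\\ Between Stochastic Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of testing one stochastic block model against another. Both models have a fixed number of communities, known parameters, a bounded signal-to-noise ratio, and an average degree that diverges at any rate. Both may lie above the Kesten--Stigum threshold. Outside finitely many critical signal strengths, we attach to each model a coarser model, its core, which is determined by a conditional form of that threshold. We prove that models with different cores can be distinguished in polynomial time, and that models with the same core cannot be strongly separated by polynomials of degree $N^{1/200}$, where $N$ is the number of nodes. In the latter case, under a symmetry assumption and a continuity assumption, we construct polynomial-time statistics that come arbitrarily close to our low-degree bound, and we compute the error of the resulting test.
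\end{abstract}

\section{Introduction}\label{sec:intro}

We ask which features of a stochastic block model (SBM), such as its number of communities, can be tested efficiently from one sample. Our main interest is the case where some communities are already detectable under the null hypothesis, but can be recovered only in part.

\vskip10pt
\textbf{Stochastic Block Model:}
A model is a pair $\cM=(\pi,\kappa)$, where $\pi$ is a positive probability vector on $[K]$ and $\kappa$ is any real symmetric $K\times K$ matrix. Neither depends on $N$. The nodes receive independent labels $\sigma_1,\dots,\sigma_N$ with law $\pi$. Given the labels, the edges are independent, and the adjacency matrix satisfies
\begin{equation}
\P(\widetilde M_{ij}=1\mid\sigma)=p+\sqrt{p(1-p)/N}\,\kappa_{\sigma_i\sigma_j}\qquad(i<j).
\end{equation}
We assume only that $p=p_N$ satisfies $Np(1-p)\to\infty$. The rescaled entries $X_{ij}=(\widetilde M_{ij}-p)/\sqrt{Np(1-p)}$ then obey
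\begin{equation}\label{eq:moments}
\E[X_{ij}\mid\sigma]=\kappa_{\sigma_i\sigma_j}/N,\qquad \Var(X_{ij}\mid\sigma)=(1+o(1))/N,\qquad |X_{ij}|=o(1).
\end{equation}
The Kesten--Stigum (KS) threshold is the point at which an eigenvalue of $\sK=\kappa\diag\pi$ reaches modulus one. The balanced model $\kappa_{ab}=\gamma(K\delta_{ab}-1)$, with $\pi$ uniform, has the eigenvalue $\gamma$ with multiplicity $K-1$.

\vskip10pt
\textbf{Low-Degree Polynomials:}
Let $\P_0,\P_1$ be the laws of the graph under two known models $\cM_0,\cM_1$ with the same $p$. We measure computational hardness by the advantage
\[
\Adv_D=\sup_{\deg f\le D}\frac{\E_1f}{\sqrt{\E_0f^2}},
\]
where $f$ is a polynomial in the entries of $\widetilde M$. If $\Adv_D$ is bounded, no polynomial of degree $D$ \emph{strongly separates} the models. That is, none has a difference of means much larger than both of its standard deviations. This is standard evidence of hardness, although it is not a statement about all algorithms.

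\vskip10pt
\textbf{Main Problem:}
Han, Lee and Yang \cite{HLY} determine the number of communities of a balanced SBM from its spectrum. They count outliers above the KS threshold and use a linear spectral statistic below it. They ask for the optimal test in the sparse regime and for an extension to unbalanced models. A general model has eigenvalues on both sides of the threshold, and these interact: partial knowledge of the strong communities tells us where to look for the weak ones. The problem is to find the threshold that accounts for this interaction, and the testing error below it.

\vskip10pt
\textbf{Main Contribution:}
We obtain the following results.
\begin{enumerate}[(1)]
\item Two noncritical models with the same core cannot be strongly separated in degree $N^{1/200}$, and $\Adv_D$ has an explicit bound (Theorem \ref{thm:hard}).
\item Two noncritical models with different cores can be distinguished in polynomial time (Theorem \ref{thm:easy}).
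\item When the cores agree, and under the assumptions of Theorem \ref{thm:clt}, polynomial-time statistics approach the bound in (1) and give a test with an explicit error (Corollary \ref{cor:error}).
\end{enumerate}
As an example, take two communities with eigenvalue $\gamma>1$, and split one of them so as to create a new eigenvalue $t$. The threshold for detecting the split is $t^2(1+q)=1$, where $q\in(0,1)$ is the overlap with which the two communities can be recovered (Corollary \ref{cor:split}). Extra communities can therefore be detected efficiently while their eigenvalue is strictly below the KS threshold.

The difficulty in (1) is that the null may be supercritical, so an expansion around the Erd\H{o}s--R\'enyi graph diverges. The null may also have a statistical-computational gap, so its posterior carries too much information. After a comparison with Gaussian noise, we reveal an idealized message passing algorithm run for up to $\sqrt N$ rounds. The labels remain exactly independent given its transcript, and what is left of the data is a subcritical model. For (2), counts of paths of constant length yield a subspace of small linear dimension that is correlated with a hidden eigenvector. A sieve then reduces this dimension to a constant.

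\vskip10pt
\textbf{Related Works:}
Against an Erd\H{o}s--R\'enyi null, optimal tests in the contiguous regime are studied in \cite{Ban,BM,MSS}, algorithms above the KS threshold in \cite{AS,BLM,HS}, and low-degree lower bounds in \cite{HS,BBKMW}. Moitra and Wein \cite{MW} related the exact low-degree advantage to the best efficient testing error; see also \cite{NW}. Bollob\'as and Riordan \cite[Section 6]{BR} asked, in a statistical sense and at bounded degree, which kernels give the same random graph.

Low-degree testing between two planted models was introduced in \cite{RSWY}. The closest earlier result is that of Skeja, Guti\'errez Espinoza, Skerman and Wein \cite{SGSW}, who build on \cite{SoW} to obtain sharp thresholds for counting planted submatrices and dense subgraphs of sublinear size. Their testing threshold coincides with the threshold for recovering the planted structure. Our lower bound also holds where the null is above its own recovery threshold.

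Several ingredients come from earlier work. State evolution and its linearization are described in \cite{LKZ,RMV}, and transitions beyond the first instability in \cite{RSZ}. Conditioning on message passing iterates is due to Bolthausen \cite{Bol}. Bounding an advantage by a ratio of generating functions comes from \cite{ScW,RSWY}, and comparisons between noise channels at low degree appear in \cite{Kun}. The representation of message passing by trees is from \cite{BaLM,MoW}. The optimality of message passing among polynomial \emph{estimators} is the subject of \cite{MoW,FJSW}.

\vskip10pt
\textbf{Definition of the Core:}
For a matrix $H\succeq0$, the \emph{channel} $H$ outputs $H^{1/2}e_\sigma+z$, where $\sigma\sim\pi$ and $z\sim\cN(0,I_K)$. Let $m\in\R^K$ be the posterior law of $\sigma$ given this output, and put
\[
\mathsf C=\diag m-mm^T,\qquad \Gamma(H)=\E[mm^T],\qquad \Phi(H)=\kappa\Gamma(H)\kappa .
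\]

\begin{definition}[State evolution]
For $h\succeq0$, let $H(h)$ be the limit of the increasing iteration $H\mapsto h+\Phi(H)$ started at $0$. We set $H_*=\lim_{s\downarrow0}H(sI)$.
\end{definition}

Let $\cF$ be a partition of $[K]$, and write $\bar a$ for the class of $a$. The \emph{quotient} $\cM/\cF=(\bar\pi,\bar\kappa)$ is obtained by summing $\pi$ over classes and averaging $\kappa$ over pairs of classes with the weights $\pi$. Its quantities carry a bar. We call $\cF$ \emph{equitable} if $\Delta_{ab}=\kappa_{ab}-\bar\kappa_{\bar a\bar b}$ satisfies $\sum_{b\in A}\pi_b\Delta_{ab}=0$ for every label $a$ and class $A$. For a bounded random matrix $Z$, let $\rho(Z)$ be the spectral radius of $\E[Z\otimes Z]$.

\begin{definition}[Conditional KS parameter]\label{def:r}
Let $\cF$ be equitable, let $\bar m$ be the posterior in the channel $\bar H_*$ of the quotient, and put $m_a=\bar m_{\bar a}\pi_a/\bar\pi_{\bar a}$. We define
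\[
r(\cF)=\rho(\Delta\diag m),
\]
and we call $\cF$ \emph{stable} if $r(\cF)<1$.
\end{definition}

When $\cF$ has one class, $r(\cF)<1$ is the usual KS condition. We write $\beta\cM=(\pi,\beta\kappa)$.

\begin{definition}[Core]
A model $\cM$ is \emph{noncritical} if $\beta\cM$ has the same stable partitions for all $\beta$ near $1$. Its \emph{core} is then its quotient by the coarsest stable partition.
\end{definition}

Lemma \ref{lem:core} shows that this partition exists, and that $\beta\cM$ is noncritical for all but finitely many $\beta>0$. Two models are isomorphic if they differ by a renaming of the labels.

\vskip10pt
\textbf{Organization of the Paper:}
Sections \ref{sec:strong} and \ref{sec:weak} state the results on strong and weak detection. Section \ref{sec:lower} proves the low-degree bound, and Section \ref{sec:upper} constructs the tests. Section \ref{sec:conclusion} lists open questions. The lemmas are proved in the Appendices. Constants $c,C$ do not depend on $N$, and ``whp'' means with probability tending to one. Algorithms may be randomized and use exact real arithmetic.

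\section{Main Results - Strong Detection}\label{sec:strong}

\subsection{Computational phase transition}

Suppose that $\cM_0$ and $\cM_1$ have stable partitions with isomorphic quotients, which we identify. Let $\bar m_1,\bar m_2,\dots$ be independent posteriors in the channel $\bar H_*$. For $\iota=0,1$, let $\Delta^\iota$ and $m_k^\iota$ be as in Definition \ref{def:r} for $\cM_\iota$. Define
\begin{equation}\label{eq:V}
V=\sum_{\ell\ge3}\frac1{2\ell}\,\E\Bigl(\Tr\prod_{k=1}^\ell\Delta^1\diag m^1_k-\Tr\prod_{k=1}^\ell\Delta^0\diag m^0_k\Bigr)^2 .
\end{equation}
By stability, the series converges geometrically.

\begin{theorem}[Low-degree bound]\label{thm:hard}
Suppose that $\cM_0$ and $\cM_1$ have stable partitions with isomorphic quotients. This holds in particular if they are noncritical with isomorphic cores. Then, for $D\le N^{1/200}$,
\[
\limsup_{N\to\infty}\Adv_D^2\le e^V.
\]
\end{theorem}

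We prove Theorem \ref{thm:hard} in Section \ref{sec:lower}. The next result covers every other noncritical pair.

\begin{theorem}[Polynomial-time detection]\label{thm:easy}
Suppose that $\cM_0$ and $\cM_1$ are noncritical and that their cores are not isomorphic. Then there is a polynomial-time test whose type-I and type-II errors both tend to zero.
\end{theorem}

We prove Theorem \ref{thm:easy} in Section \ref{subsec:easy}. The two theorems do not require the models to be nested, balanced or assortative.

\subsection{Splitting a community}

Let $\cM_0$ be the balanced model with two communities and $|\gamma|>1$. Let $q\in(0,1)$ be the positive solution of
\[
q=\E\tanh(\gamma^2q+|\gamma|\sqrt q\,z),\qquad z\sim\cN(0,1).
\]
To obtain $\cM_1$, split one or both communities into $k\ge2$ equal parts, and add $2t(k\delta_{ab}-1)$ to $\kappa_{ab}$ when $a,b$ are parts of the same community. The new eigenvalues of $\sK$ equal $t$.

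\begin{corollary}\label{cor:split}
If $t^2(1+q)>1$, the two models can be distinguished in polynomial time with vanishing error. If $t^2(1+q)<1$, no polynomial of degree $N^{1/200}$ strongly separates them.
\end{corollary}

\begin{proof}
The scalar state evolution of $\cM_0$ is strictly concave \cite{DAM}. Hence $q$ is unique and continuous in $\gamma$, and in the channel $\bar H_*$ we have $4\E\bar m_\pm^2=1+q$ and $4\E\bar m_+\bar m_-=1-q$. For the partition into the two original communities, the nonzero blocks of $\Delta\diag m$ are $2t\bar m_\pm$ times a projection of rank $k-1$. Thus $r=t^2(1+q)$, and Theorem \ref{thm:hard} gives the second claim.

If $r>1$, choose $\beta<1$ such that both rescaled models are noncritical, $\beta|\gamma|>1$, and still $r>1$. By Lemma \ref{lem:core}, the core of $\beta\cM_1$ has more than two labels. We apply Theorem \ref{thm:easy} to the graph induced on $\lfloor\beta^2N\rfloor$ nodes, as explained at the start of Section \ref{sec:upper}.
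\end{proof}

\section{Main Results - Weak Detection}\label{sec:weak}

\subsection{Gaussian approximation}

\begin{theorem}\label{thm:clt}
Let $\cM_0$ and $\cM_1$ be noncritical with the same core $\bar\cM$. Assume that
\begin{enumerate}[(i)]
\item the matrix $H_*$ of $\beta\bar\cM$ is continuous at $\beta=1$, and
\item every automorphism of $\bar\cM$ is induced by an automorphism of $\cM_0$ and by one of $\cM_1$.
\end{enumerate}
Then for every $\eta>0$ there is a polynomial-time statistic $L$ whose laws under $\P_0$ and $\P_1$ are, for large $N$, within L\'evy distance $\eta$ of $\cN(-V/2,V)$ and $\cN(V/2,V)$, respectively.
\end{theorem}

We prove Theorem \ref{thm:clt} in Section \ref{subsec:clt}. By monotonicity, (i) fails for at most countably many signal strengths. Assumption (ii) is automatic when the core has no symmetry.

\subsection{Detection}

We reject $\cM_0$ when $L>0$. The error of a test is the sum of its type-I and type-II errors.

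\begin{corollary}\label{cor:error}
Under the assumptions of Theorem \ref{thm:clt}, let $V>0$ and $\delta>0$.
\begin{enumerate}[(a)]
\item For large $N$, there is a polynomial-time test with error at most $\erfc(\sqrt{V/8})+\delta$, and a polynomial-time statistic $f$ with $(\E_1f)^2/\E_0f^2\ge e^V-\delta$.
\item If some polynomial-time test has error at most $\erfc(\sqrt{V/8})-\delta$ for large $N$, then some polynomial-time statistic $f$ has $(\E_1f)^2/\E_0f^2\ge e^V+\delta^2/2$ for large $N$.
\end{enumerate}
\end{corollary}

Thus any improvement on our error would give an algorithm that outperforms all polynomials of degree $N^{1/200}$. This form of optimality follows \cite{MW}.

\begin{proof}
Part (a) follows from Theorem \ref{thm:clt}, with the statistic $g=\min(e^L,R)$ for large $R$ and small $\eta$. For (b), let $T\in\{0,1\}$ be the test and put $f=g+\delta T$. Then
\[
\frac{(\E_1f)^2}{\E_0f^2}\ge2\E_1f-\E_0f^2\ge 2\E_1g-\E_0g^2+2\delta\bigl(\E_1T-\E_0T-\E_0(g-1)_+\bigr)-\delta^2 .
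\]
Here $2\E_1g-\E_0g^2$ and $\E_0(g-1)_+$ can be made arbitrarily close to $e^V$ and $1-\erfc(\sqrt{V/8})$.
\end{proof}

Let $\mathsf v(r)=-\frac12\log(1-r)-\frac r2-\frac{r^2}4$. For balanced models with $K_0$ and $K_1$ communities and $|\gamma|<1$, the core is trivial and $V=(K_1-K_0)^2\mathsf v(\gamma^2)$. The error agrees with the formula of \cite{HLY}, apart from the contributions there of the first two traces, which correspond to cycles of length one and two. If both communities are split in Corollary \ref{cor:split} and $t^2(1+q)<1$, then
\[
V=2(k-1)^2\bigl[\mathsf v(t^2(1+q))+\mathsf v(t^2(1-q))\bigr].
\]

\section{Low-Degree Bound for Stochastic Block Models}\label{sec:lower}

\subsection{Reduction to a subcritical Gaussian model}

For an equitable partition, put
\begin{equation}\label{eq:x}
\xi_i=e_{\bar\sigma_i},\qquad u_i=e_{\sigma_i}-\E[e_{\sigma_i}\mid\bar\sigma_i],\qquad x_i=(\xi_i,u_i),\qquad J=\bar\kappa\oplus\Delta .
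\end{equation}
Then $\kappa_{\sigma_i\sigma_j}=x_i^TJx_j$ and $\E[u_i\mid\xi_i]=0$. Let $\bx$ and $\bxi$ be the matrices with rows $x_i$ and $\xi_i$. A GOE matrix has variance $1$ off the diagonal and $2$ on it. It is a standard Gaussian vector for the inner product $\frac12\Tr(AB)$ on symmetric matrices.

We may take $f$ to be multilinear in the entries above the diagonal. If these entries are independent with means $\theta_e$ and variances $v_e$, then
\[
\E f=f(\theta),\qquad \E f^2=\sum_S(\partial_Sf(\theta))^2\prod_{e\in S}v_e .
\]
So replacing the noise by Gaussian noise of smaller variance preserves $\E_1f$ and does not increase $\E_0f^2$. Fix a small $\epsilon>0$, and replace both models by $\beta\cM_\iota$ with $\beta^2=1+3\epsilon$. By \eqref{eq:moments}, it suffices to bound the advantage of such multilinear polynomials of
\begin{equation}\label{eq:Y}
Y=N^{-1/2}\bx J\bx^T+\sqrt{1+2\epsilon}\,W,\qquad W\text{ a GOE matrix}.
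\end{equation}

Fix a small $s>0$, and let $\hat H=\bar H(sI)$ for the rescaled quotient. It lies between the matrices $\bar H(sI)$ and $\bar H((s+C\epsilon)I)$ of the original quotient, so it tends to the original $\bar H_*$ as $\epsilon,s\to0$. Let $\mathbf C^\iota$ be the posterior covariance of $x$ under $\cM_\iota$ when the class is observed through the channel $\hat H$. By Lemma \ref{lem:se}(a) and \eqref{eq:split}, we can choose $s$ so that
\begin{equation}\label{eq:subcritical}
\rho(J^\iota\mathbf C^\iota)<1\qquad(\iota=0,1).
\end{equation}

\begin{lemma}[Conditioning]\label{lem:cond}
There is a random transcript $\cG$, with the same law under both models, such that the following hold.
\begin{enumerate}[(a)]
\item Given $\cG$, the labels are independent. The means $\bar m_i$ of the $\xi_i$ do not depend on the model, and the law of $u_i$ given $\xi_i$ is unchanged.
\item Put $\hat\xi_i=\xi_i-\bar m_i$ and $\hat x_i=(\hat\xi_i,u_i)$. Then $Y=Y_0+G^{-1}Y_1G^{-1}+\sqrt\epsilon\,Y_2$, where
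\[
Y_1=N^{-1/2}G\hat\bx J\hat\bx^TG+W_1,\qquad Y_2=\sum_{i,A}\hat\xi_{iA}\,l_{iA}+W_2 .
\]
Given $\cG$, the variables $\bx,Y_0,W_1,W_2$ are independent, and $W_1,W_2$ are GOE matrices. The transcript determines the law of $Y_0$, the symmetric matrices $l_{iA}$, and $G=I+(\epsilon^{-1/2}-1)P$. Here $\|l_{iA}\|_F\le N^C$, and $P$ is a projection of rank at most $C\sqrt N$.
\item Let $\eta>0$. With probability at least $1-e^{-cN^{1/4}}$, we have $\max\|l_{iA}\|_F\le CN^{-1/8}$, and the empirical moments of $(\bar m_i)$ up to order four are within $\eta$ of those of the posterior in the channel $\hat H$.
\end{enumerate}
\end{lemma}

Let $\Adv_D(\cG)$ be the advantage of multilinear polynomials between the two conditional laws of $Y$. Let $V_{\epsilon,s}$ be \eqref{eq:V} for the rescaled models and the channel $\hat H$.

\begin{lemma}[Conditional advantage]\label{lem:diagram}
Let $1\le D\le N^{1/200}$. Every transcript satisfies $\Adv_D(\cG)\le N^{CD}$. For each $\delta>0$, if $\eta$ is small and $N$ is large, the transcripts in Lemma \ref{lem:cond}(c) satisfy $\Adv_D(\cG)^2\le e^{V_{\epsilon,s}}+\delta$.
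\end{lemma}

These lemmas are proved in Appendices \ref{app:cond} and \ref{app:diagram}.

\subsection{Proof of Theorem \ref{thm:hard}}

Since $\cG$ has the same law under both models, the Cauchy--Schwarz inequality gives
\[
\E_1f\le\E\bigl[\Adv_D(\cG)\,\E_0[f^2\mid\cG]^{1/2}\bigr]\le\bigl(\E\Adv_D(\cG)^2\bigr)^{1/2}(\E_0f^2)^{1/2}.
\]
The exceptional transcripts contribute at most $N^{CD}e^{-cN^{1/4}}=o(1)$. Hence $\limsup\Adv_D^2\le e^{V_{\epsilon,s}}$. The terms of \eqref{eq:V} are continuous in the parameters and decay geometrically, locally uniformly. Therefore $V_{\epsilon,s}\to V$ as $\epsilon,s\to0$. \qed

\section{Polynomial-Time Tests}\label{sec:upper}

This section uses only conditional independence and \eqref{eq:moments}. After a rescaling of $X$, the graph induced on $\lfloor\beta^2N\rfloor$ nodes satisfies \eqref{eq:moments} for $\beta\cM$. We fix $\beta<1$ so close to $1$ that the stable partitions do not change, and rename the parameters. We then have $N$ \emph{main} nodes and a number of \emph{spare} nodes proportional to $N$. We divide the spare nodes in advance into a constant number of groups of size $\lfloor\epsilon N\rfloor$. Each step below uses new groups.

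\subsection{Recovering the core}

Let $\mu:[K]\to\R^n$ be bounded and possibly random. We call $y_1,\dots,y_N\in\R^n$ \emph{hints with mean $\mu$} if the following holds conditionally on a $\sigma$-field that contains $\mu$, the main graph and its labels. The $y_i$ are independent, the law of $y_i$ depends on $i$ only through $\sigma_i$, and each of its moments is within $o_\P(1)$ of that of $\cN(\mu_{\sigma_i},I)$. The hints are \emph{ideal} if $\mu$ is deterministic and these laws are exactly Gaussian.

A \emph{list} is a matrix $\bw\in\R^{N\times n}$, with $n$ fixed, such that $N^{-1}\sum_i|w_i|^k$ is $O_\P(1)$ for all $k$ and is whp bounded by a constant for $k=2$. Its \emph{profile} is the function $f(a)=(N\pi_a)^{-1}\sum_{i:\sigma_i=a}w_i$.

\begin{lemma}[From lists to hints]\label{lem:transport}
From a list with profile $f$ and two unused groups, one can compute hints with mean $c\,\sK^3f$. Here $c>0$ is any sufficiently small constant, where the required smallness depends only on the models, $\epsilon$, and the second-moment bound of the list.
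\end{lemma}

For an equitable partition, define the positive semidefinite matrices
\[
S_{ij}=\frac1N\sum_b\pi_b\kappa_{\sigma_ib}\kappa_{\sigma_jb},\qquad S^\Delta_{ij}=\frac1N\sum_b\pi_b\Delta_{\sigma_ib}\Delta_{\sigma_jb}.
\]
The cross terms between $\bar\kappa$ and $\Delta$ vanish, so $S^\Delta\preceq S$.

\begin{lemma}[An informative subspace]\label{lem:paths}
Suppose that the level sets of $\mu^0$ form an equitable partition with $r>1$, and let $R>0$. There are a neighborhood of $\mu^0$ and a polynomial-time procedure that computes, from hints and the main graph, projections $P_\tau$ indexed by a fixed finite set of numbers $\tau\ge1$. When the mean of the hints lies in this neighborhood, whp one of them satisfies
\[
\rank P_\tau\le2N/\tau^2,\qquad \Tr(P_\tau S^\Delta)\ge R/\tau .
\]
\end{lemma}

\begin{lemma}[Sieve]\label{lem:sieve}
There is $c_0>0$, depending only on the model, with the following property. Fix $\vartheta>0$. From a projection $P$ of rank at most $c_0\epsilon\vartheta^2N$ and one unused group, one can compute in polynomial time a projection $P'\preceq P$ of rank at most $64K$ such that $\Tr((P-P')S)\le\vartheta$ whp.
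\end{lemma}

We prove these lemmas in Appendix \ref{app:alg}.

\begin{proposition}\label{prop:recover}
Let $\cM$ be noncritical. There are $c>0$ and a polynomial-time algorithm that outputs a list whose profile satisfies, whp under $\cM$, $|\sK^3f(a)-\sK^3f(b)|\ge c$ for all $a,b$ in different classes of the core. Under any other fixed model, the output is still a list.
\end{proposition}

\begin{proof}
We start from the empty list and add columns in stages. We maintain the following property: after stage $s$, whp, $\sK^3f$ separates by some constant $c_s>0$ either all pairs in different classes of the core, or at least $s$ pairs of labels. After $K^2$ stages the first alternative must hold.

A stage begins by producing hints with Lemma \ref{lem:transport}. Their mean $\mu$ lies whp in a compact set of functions that have the stated property, up to a constant factor. For each $\mu^0$ in this set we specify a neighborhood, on which the pairs separated by $\mu^0$ stay uniformly separated, and a procedure. Let $\cF$ be the partition into level sets of $\mu^0$. If $\cF$ refines the partition of the core, we do nothing. Otherwise there are two cases.

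Suppose that $\cF$ is not equitable. Then $\sK$ does not preserve the $\cF$-measurable functions. Since $\sK$ is self-adjoint on $L^2(\pi)$, it is a polynomial in $\sK^3$. Hence $\sK^3\mathbf 1_A$ is not $\cF$-measurable for some class $A$. The Hermite polynomials of $y\sim\cN(\mu_a,I)$ have the monomials in $\mu_a$ as their means. By interpolation, there is a polynomial $g$ with $\E[g(y)\mid\sigma]=\mathbf 1_A(\sigma)$ at $\mu^0$. We add the column $(g(y_i))_i$. For $\mu$ near $\mu^0$ its profile is near $\mathbf 1_A$, so it separates a new pair.

Suppose that $\cF$ is equitable. Then $r(\cF)>1$ by Lemma \ref{lem:core}. Apply Lemma \ref{lem:paths} with $R^2=8/(c_0\epsilon)$, and then apply Lemma \ref{lem:sieve} to each $P_\tau$ with $\vartheta=R/(2\tau)$. For the successful $\tau$, the inequality $S^\Delta\preceq S$ gives $\Tr(P'S^\Delta)\ge\vartheta$. So one vector $v$ of an orthonormal basis of the range of $P'$ satisfies $v^TS^\Delta v\ge\vartheta/(64K)$. We add all the columns $\sqrt Nv$, with their entries truncated at a large constant $R'$. Truncation changes a profile by $O(1/R')$. Hence one new profile $f$ has $|\Delta\diag(\pi)f|\ge c$. The component of $\sK^3f$ orthogonal to the $\cF$-measurable functions is $(\Delta\diag\pi)^3f$, and its norm is bounded below by self-adjointness. Again a new pair is separated.

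We choose a finite subcover and run all of its procedures, so the algorithm need not know $\mu$. They may share one group in the sieve, because the successful procedure is determined before that group is inspected. Every new column is bounded or is a fixed polynomial of the hints, which proves the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:easy}}\label{subsec:easy}

Run Proposition \ref{prop:recover} for each model, join the two lists, and produce hints. Under $\P_\iota$, their mean lies whp in a compact set $\mathcal K_\iota$ of functions that separate the classes of the core of $\cM_\iota$ by a constant. Let $K_\iota$ be the number of labels of $\cM_\iota$, and let $o_\iota(\mu)$ be the vector with entries
\[
\sum_a\pi_a\mu_a^\alpha,\qquad \sum_{a,b}\pi_a\pi_b\kappa_{ab}\,\mu_a^\alpha\mu_b^{\alpha'}\qquad(|\alpha|,|\alpha'|\le K_0+K_1).
\]
By Lemma \ref{lem:trees}(a), these entries are consistently estimated by $N^{-1}\sum_i\mathrm{He}_\alpha(y_i)$ and $N^{-1}\sum_{i\ne j}X_{ij}\mathrm{He}_\alpha(y_i)\mathrm{He}_{\alpha'}(y_j)$, where $\mathrm{He}_\alpha$ are the Hermite polynomials.

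Suppose that $o_0(\mu)=o_1(\mu')$ with $\mu\in\mathcal K_0$ and $\mu'\in\mathcal K_1$. By polynomial interpolation, $\mu$ and $\mu'$ take the same values, and matching these values is an isomorphism between the quotients by their level sets. By Lemma \ref{lem:core}(d), the cores are then isomorphic, contrary to the assumption. Thus $o_0(\mathcal K_0)$ and $o_1(\mathcal K_1)$ are disjoint compact sets. The test chooses the one closer to the estimate. \qed

\subsection{Proof of Theorem \ref{thm:clt}}\label{subsec:clt}

By (i), the rescaling by $\beta$ changes $V$ by an arbitrarily small amount.

\emph{Step 1: ideal hints.} Suppose first that we have ideal hints with mean $\mu^\circ=c(\sK^3\mathbf 1_A)_A$, where $A$ runs over the classes of the core. This function depends only on the core. It separates the classes, because $\bar H_*=\bar\kappa\bar\Gamma(\bar H_*)\bar\kappa$ does and $\bar\sK^3$ has the same range as $\bar\kappa$. Let $\bar h$ be its Gram matrix. By Lemma \ref{lem:se}(c), $\bar H_*\preceq\bar H(\bar h)\preceq\bar H(Cc^2I)$. For small $c$, Lemma \ref{lem:trees}(b) therefore gives tree polynomials $(\phi_A)$ that mimic, under both models, a vector $\psi$ whose first two conditional moments are close to those of $\bar m$. They are equivariant under the automorphisms of the core. (These terms are defined in Appendix \ref{app:alg}.)

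Let $\delta_\ell(A_1,\dots,A_\ell)$ be the difference between $\cM_1$ and $\cM_0$ of the conditional means of $\kappa_{\sigma_1\sigma_2}\cdots\kappa_{\sigma_\ell\sigma_1}$ given the classes. By equitability, $\sum_{\mathbf A}\delta_\ell(\mathbf A)\prod_k\bar m_{k,A_k}$ is the difference of traces in \eqref{eq:V}. Put
\[
L(y)=\sum_{\ell=3}^{\ell_0}\frac1{2\ell}\sum_{\mathbf A}\delta_\ell(\mathbf A)\sum_{i_1,\dots,i_\ell}X_{i_1i_2}\cdots X_{i_\ell i_1}\prod_{k}\phi_{A_k}(i_k),
\]
where we keep only the terms in which all nodes of the cycle and its attached trees are distinct.

We compute the moments of $L$ by \eqref{eq:count}. In a gluing of several copies, every component contains a cycle. The gluing contributes in the limit only if each component contains exactly one cycle and no edge has multiplicity three or more. So each component is a single copy, or two copies with the same cycle, which can be aligned in $2\ell$ ways. This is Wick's formula, and $L$ is asymptotically Gaussian under each model. Its variance, and the difference between its two means, converge respectively to
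\[
\sum_{\ell=3}^{\ell_0}\frac1{2\ell}\E\Bigl(\sum_{\mathbf A}\delta_\ell(\mathbf A)\prod_k\psi_{k,A_k}\Bigr)^2,\qquad
\sum_{\ell=3}^{\ell_0}\frac1{2\ell}\E\Bigl[\delta_\ell(\bar\sigma_1,\dots,\bar\sigma_\ell)\sum_{\mathbf A}\delta_\ell(\mathbf A)\prod_k\psi_{k,A_k}\Bigr],
\]
where the pairs $(\bar\sigma_k,\psi_k)$ are independent. Both are arbitrarily close to $V$. We subtract from $L$ the average of its two limiting means. By (ii), $L(y)$ is unchanged when an automorphism of the core permutes the coordinates of the hints.

\emph{Step 2: producing the hints.} Start from the hints of Section \ref{subsec:easy}. For $\mu\in\mathcal K_\iota$ there are polynomials $p_A$ with $p_A(\mu_a)=\mathbf 1_A(a)$ and with uniformly bounded degrees and coefficients. Indeed, take $p_A=1-\prod_{a\in A}(1-p_a)$, where $p_a$ is a product of affine functions that equals $1$ at $\mu_a$ and vanishes at $\mu_b$ for $b\notin A$.

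If $o_{\iota'}(\mu')=o_\iota(\mu)$ with $\mu'\in\mathcal K_{\iota'}$, Lemma \ref{lem:core}(d) gives $p_A(\mu'_a)=\mathbf 1_{gA}(a)$ for an automorphism $g$ of the core. By compactness, this holds up to any prescribed error $\eta'$ when $o_{\iota'}(\mu')$ is close enough to $o_\iota(\mu)$. Use the estimate of $o$ to select the polynomials from a finite cover, and replace their monomials by Hermite polynomials of the hints. We obtain a list whose profile is whp within $2\eta'$ of $(\mathbf 1_{gA})_A$ for some $g$. Its second-moment bound does not depend on $\eta'$, so we may fix $c$ and $L$ before $\eta'$.

Lemma \ref{lem:transport} now gives hints $y$ whose mean, after the permutation $g$, is within $O(\eta')$ of $\mu^\circ$. The permutation does not affect $L$. Convergence of moments to those of a Gaussian law implies convergence in every Wasserstein distance. We can thus couple the permuted hints to ideal hints $y^\circ$, independently over $i$ and by a rule depending only on $\sigma_i$, so that their joint moments up to a fixed order are close to those of $(y_i^\circ,y_i^\circ)$. The conditional mean of $(L(y)-L(y^\circ))^2$ is then a fixed finite combination of sums $S_F$ without hints, in which every component contains a cycle. These sums are $O_\P(1)$ by \eqref{eq:count}, and their coefficients tend to zero as $N\to\infty$ and then $\eta'\to0$. Hence $L(y)$ has the required law. \qed

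\section{Conclusion and Future Works}\label{sec:conclusion}

For noncritical block models with diverging degree, the core separates the pairs that can be distinguished in polynomial time from those that low-degree polynomials cannot strongly separate. In this sense, the number of communities that can be determined efficiently is the number of labels of the core. Under two further assumptions we also found a test that matches the low-degree bound.

Several questions remain open. When assumption (ii) of Theorem \ref{thm:clt} fails, the bound $e^V$ need not be sharp, and we expect a mixture over the automorphisms of the core to replace the Gaussian limit. We expect Theorem \ref{thm:hard} to hold for all $D=o(N)$. We have not treated critical models, unknown parameters, or bounded average degree.

\appendix

\section{Preliminaries}\label{app:prelim}

If $H\preceq H'$, the channel $H'$ is equivalent to the channel $H$ together with an independent channel $H'-H$. Thus $\Gamma$ is increasing, and $H(h)\preceq H$ whenever $h+\Phi(H)\preceq H$. The map $\Gamma$ is continuously differentiable on the positive semidefinite cone, with derivative $E\mapsto\E[\mathsf CE\mathsf C]$; see \cite[(9), (10)]{RMV}. We say that $H$ \emph{separates} $a$ and $b$ if $H(e_a-e_b)\ne0$.

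For independent copies $Z_k$ of $Z$ we have
\begin{equation}\label{eq:rho}
\rho(Z)=\lim_{\ell\to\infty}\bigl(\E\|Z_1\cdots Z_\ell\|_F^2\bigr)^{1/\ell}.
\end{equation}
By Jensen's inequality, $\rho(\Delta\diag m)$ therefore increases with the channel.

Let $\cF$ be equitable. The \emph{lift} of $\bar H$ is the matrix $H_{ab}=\bar H_{\bar a\bar b}$, whose channel observes only the class. Equitability shows that $\Phi$ commutes with lifting. In a lifted channel, let $\mathbf C$ be the posterior covariance of the vector $x$ in \eqref{eq:x}. Then
\begin{equation}\label{eq:split}
J\mathbf C=\bar\kappa\bar{\mathsf C}\oplus\Delta\diag m,\qquad
\rho(\kappa\mathsf C)=\rho(J\mathbf C)=\max\{\rho(\bar\kappa\bar{\mathsf C}),\rho(\Delta\diag m)\}.
\end{equation}
For the second statement, write $x=Fe_\sigma$, so that $\kappa=F^TJF$ and $\mathbf C=F\mathsf CF^T$, and use \eqref{eq:rho}.

\begin{lemma}\label{lem:se}
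\begin{enumerate}[(a)]
\item For almost every $s>0$, $\rho(\kappa\mathsf C)<1$ in the channel $H(sI)$.
\item If $H=h+\Phi(H)$ and $\rho(\kappa\mathsf C)<1$ in the channel $H$, there is $E\succ0$ such that $h+\Phi(H+\delta E)\preceq H+\delta E-\frac\delta2I$ for all small $\delta>0$.
\item If $h$ separates all labels, then $H(h)\succeq H_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
The derivative of $\Phi$ is $\mathcal T(E)=\E[\kappa\mathsf CE\mathsf C\kappa]$. The monotone function $s\mapsto H(sI)$ has a derivative $H'\succeq0$ almost everywhere, and there $H'=I+\mathcal T(H')$. Hence $\sum_\ell\mathcal T^\ell(I)\preceq H'$, which gives (a). For (b), take $E=\sum_{\ell\ge0}\mathcal T^\ell(I)$.

For (c), write $H(h)=h+H$. Let $m$ and $m'$ be the posteriors before and after the channel $h$ is added to the channel $H$. Then $\Gamma(H+h)-\Gamma(H)=\E[(m'-m)(m'-m)^T]$. Gaussian densities with distinct means are linearly independent, so $f\cdot m'=f\cdot m$ almost surely only if $f$ is constant. Thus this difference is positive definite on $\mathbf 1^\perp$. All differences of values of $\Gamma$ annihilate $\mathbf 1$, so $\Gamma(H+sI)\preceq\Gamma(H+h)$ for small $s$. It follows that $\Phi(H+sI)\preceq H$, and hence $H(sI)\preceq H+sI$.
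\end{proof}

\begin{lemma}\label{lem:core}
\begin{enumerate}[(a)]
\item The model $\beta\cM$ is noncritical for all but finitely many $\beta>0$. In a noncritical model, $r(\cF)\ne1$ for every equitable $\cF$.
\item If $\cF$ is equitable, $H_*$ dominates the lift of $\bar H_*$. They are equal if $\cF$ is stable.
\item Let $\cF_*$ group the labels that $H_*$ does not separate. In a noncritical model, $\cF_*$ is stable and every stable partition refines it.
\item If $\cM$ is noncritical and $\cP$ is any partition that refines $\cF_*$, then the partition $\cF_*$ of $\cM/\cP$ is the one induced by that of $\cM$. Hence an isomorphism between two such quotients induces an isomorphism of the cores.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $\bar H_*$ increases with $\beta$, so does $\beta^{-2}r(\cF)$. Thus $r(\cF)$ is strictly increasing where it is positive, and each partition loses stability at most once.

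(b) The lift of $I$ is at most $KI$, so the lift of $\bar H(sI)$ is at most $H(sKI)$. Now let $\cF$ be stable. For almost every small $s$, \eqref{eq:split} and Lemma \ref{lem:se}(a) give $\rho(\kappa\mathsf C)<1$ at the lift $H$ of $\bar H(sI)$. By Lemma \ref{lem:se}(b), $H(\frac\delta2I)\preceq H+\delta E$. Let $\delta\to0$ and then $s\to0$.

(c) By linear independence of Gaussian densities, the range of $\Gamma(H_*)$ is spanned by the vectors $\diag(\pi)\mathbf 1_A$ with $A\in\cF_*$. Since $H_*=\kappa\Gamma(H_*)\kappa$, the vector $\kappa(e_a-e_b)$ is orthogonal to them when $a,b$ are in one class. So $\cF_*$ is equitable, and $H_*$ is a lift. By Lemma \ref{lem:se}(a) and continuity, $\rho(\kappa\mathsf C)\le1$ at $H_*$. Then \eqref{eq:split}, (b) and monotonicity give $r(\cF_*)\le1$, and the inequality is strict by (a). The last claim follows from (b).

(d) By averaging, $\cF_*$ is equitable in $\cM/\cP$, with the same quotient. Let $Q=\E[mm^T]$, viewed as a probability measure on $[K]^2$. Then $r(\cF_*)$ is the norm of the self-adjoint integral operator with kernel $\Delta_{ab}\Delta_{a'b'}$ on $L^2(Q)$. Passing to $\cM/\cP$ compresses this operator to the $\cP\times\cP$-measurable functions. So $\cF_*$ remains stable. By (b), the matrices $H_*$ of $\cM$ and of $\cM/\cP$ are lifts of the same matrix.
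\end{proof}

\section{Proof of Lemma \ref{lem:cond}}\label{app:cond}

\subsection{Construction of the transcript}

Let $\bar K$ be the number of classes. In round $0$ we reveal $\sqrt s\,\bxi+Z$, where $Z$ is standard Gaussian. Let $\cG_t$ be the information revealed up to round $t$, and put $\bfm_t=\E[\bxi\mid\cG_t]$. In round $t\ge1$ we add $\bar K$ vectors to an orthonormal family $(v_j)$ in $\R^N$, so that its span contains the columns of $\bfm_{t-1}$. For each new $v_j$ we reveal
\[
y_j=\bxi b_j+g_j,\qquad b_j=N^{-1/2}\bar\kappa\,\bfm_{t-1}^Tv_j,
\]
where the $g_j\sim\cN(0,I_N)$ are independent. Let $t(j)$ be the round of $v_j$, and put
\[
\tilde\bfm_t=\sum_{t(j)\le t}v_jv_j^T\bfm_{t(j)-1},\qquad
H_t=sI+\sum_{t(j)\le t}b_jb_j^T=sI+N^{-1}\bar\kappa\,\tilde\bfm_t^T\tilde\bfm_t\,\bar\kappa .
\]
We stop at the first round $\tau$ with $\|\bfm_\tau-\bfm_{\tau-1}\|_F^2\le N^{3/4}$, and at the latest at $T=\lceil\sqrt N\rceil$. Let $P$ be the projection onto the span of the $v_j$. Finally, we reveal $\xi_i$ for the at most $CN^{3/4}$ nodes with $P_{ii}>N^{-1/4}$. This completes $\cG$, and we write $\bfm=\E[\bxi\mid\cG]$.

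The construction involves only $\bxi$. Each $b_j$ is a function of earlier observations, so the likelihood of $\cG$ is a product over the rows of $\bxi$. This proves (a).

\subsection{Decomposition of the data}

Write $\sym B=B+B^T$, $P^\perp=I-P$ and $\Pi_j=I-\sum_{j'\le j}v_{j'}v_{j'}^T+2^{-1/2}v_jv_j^T$. For an independent GOE matrix $\widetilde W$, put
\[
W^\circ=\sum_j\sym(\Pi_jg_jv_j^T)+P^\perp\widetilde WP^\perp .
\]
The $j$-th term is distributed as the first row and column of a GOE matrix on $\{v_1,\dots,v_{j-1}\}^\perp$, in a basis that starts with $v_j$. By backward induction and orthogonal invariance, the sum of all terms from the $j$-th on is a GOE matrix on that subspace, conditionally on $\bx,Z,g_1,\dots,g_{j-1}$. Hence $W^\circ$ is a GOE matrix independent of $\bx$. We realize the noise in \eqref{eq:Y} as $W^\circ+\sqrt\epsilon\,W'+\sqrt\epsilon\,W_2$, with independent GOE matrices $W',W_2$.

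Substitute $g_j=y_j-\bxi b_j$ and $\bxi=\bfm+\hat\bxi$, and use $\sum_jb_jv_j^T=N^{-1/2}\bar\kappa\tilde\bfm_\tau^T$. Up to a $\cG$-measurable matrix,
\[
Y=N^{-1/2}\hat\bx J\hat\bx^T+\mathcal L(\hat\bxi)+P^\perp\widetilde WP^\perp+\sqrt\epsilon\,W'+\sqrt\epsilon\,W_2,
\]
where
\[
\mathcal L(\hat\bxi)=\sym\Bigl(N^{-1/2}\hat\bxi\bar\kappa(\bfm-\tilde\bfm_\tau)^T+\sum_j(I-\Pi_j)\hat\bxi b_jv_j^T\Bigr).
\]
On the blocks $(P^\perp,P^\perp)$, $(P,P^\perp)$ and $(P,P)$, the noise $P^\perp\widetilde WP^\perp+\sqrt\epsilon W'$ has variances $1+\epsilon$, $\epsilon$ and $\epsilon$. Those of $G^{-1}W_1G^{-1}$ are $1$, $\epsilon$ and $\epsilon^2$. We place the excess noise and the $\cG$-measurable matrix in $Y_0$. We set $l_{iA}=0$ if $\xi_i$ was revealed, and $l_{iA}=\epsilon^{-1/2}\mathcal L(e_ie_A^T)$ otherwise. Since $|b_j|\le C$, this proves (b). Moreover,
\begin{equation}\label{eq:l}
\|l_{iA}\|_F^2\le CN^{-1}\|\bfm-\tilde\bfm_\tau\|_F^2+CN^{-1/4}\Tr H_\tau .
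\end{equation}

\subsection{Estimates on the transcript}

For these estimates we let the rounds continue up to $T$.

\emph{Tracking the mean.} By Hoeffding's inequality given $\cG_{t(j)-1}$, the vector $v_j^T(\bxi-\bfm_{t(j)-1})$ is subgaussian with a constant parameter. By Jensen's inequality, so is its conditional mean $v_j^T(\bfm_{t-1}-\bfm_{t(j)-1})$ for $t\ge t(j)$. With probability $1-e^{-cN^{1/4}}$, all these conditional means have norm at most $N^{1/8}$. They are the coordinates of $\bfm_{t-1}-\tilde\bfm_t$, so
\begin{equation}\label{eq:track}
\|\bfm_{t-1}-\tilde\bfm_t\|_F^2\le CN^{3/4},\qquad \Tr H_t\le C\qquad(1\le t\le T).
\end{equation}

\emph{Stopping.} The martingale $\bfm_t$ satisfies $\sum_{t>t_0}\E[\|\bfm_t-\bfm_{t-1}\|_F^2\mid\cG_{t_0}]\le N$. So each stretch of $\lceil2N^{1/4}\rceil$ rounds contains an increment with squared norm at most $N^{3/4}$, with conditional probability at least $\frac12$. Such an increment therefore occurs before $T$ with probability $1-e^{-cN^{1/4}}$. In that case $\|\bfm_\tau-\tilde\bfm_\tau\|_F^2$ and $\|\bfm-\tilde\bfm_\tau\|_F^2$ are $O(N^{3/4})$, and \eqref{eq:l} gives the bound on $l_{iA}$.

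\emph{Empirical law.} The $i$-th row of $\bfm_t$ is a bounded Lipschitz function of $H_t$ and $H_t\xi_i+z_{t,i}$, where $z_{t,i}=\sqrt sZ_i+\sum_{t(j)\le t}b_jg_{j,i}$. For a class $A$ and $\omega$ in a fixed ball, consider the martingale
\[
\frac1N\sum_{i:\bar\sigma_i=A}\exp\bigl(\mathrm i\,\omega\cdot z_{t,i}+\tfrac12\omega^TH_t\omega\bigr),
\]
stopped before $\Tr H_t$ exceeds the constant in \eqref{eq:track}. Its increment due to $g_j$ is a $C|b_j|N^{-1/2}$-Lipschitz function of $g_j$, and $\sum_j|b_j|^2\le C$. By Gaussian concentration, its distance from $\bar\pi_A$ is subgaussian with variance parameter $C/N$. By Jensen's inequality, the same holds for the average of that distance over the ball. Fourier smoothing now shows the following. With probability $1-e^{-cN^{1/4}}$, for all $t\le T$, the empirical law of $(\xi_i,z_{t,i})$ is within any prescribed weak distance of $\bar\pi\otimes\cN(0,H_t)$. Thus the empirical moments of the rows of $\bfm_t$ are close to those of the posterior in the channel $H_t$.

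\emph{Location of the fixed point.} For any fixed $\eta'>0$, the preceding estimates give
\[
\|H_t-sI-\bar\Phi(H_{t-1})\|\le\eta'\quad(1\le t\le T),\qquad \|H_\tau-sI-\bar\Phi(H_\tau)\|\le\eta' .
\]
If $\eta'\le\delta/2$, Lemma \ref{lem:se}(b) and induction give $H_t\preceq\hat H+\delta E$ for all $t$. Since $\hat H$ is the least fixed point, compactness shows that $H_\tau$ is arbitrarily close to $\hat H$ when $\delta$ and $\eta'$ are small. The final step changes only $O(N^{3/4})$ rows, and (c) follows. \qed

\section{Proof of Lemma \ref{lem:diagram}}\label{app:diagram}

We condition on $\cG$. Averaging $f$ over $Y_0$ preserves $\E_1f$ and multilinearity, and does not increase $\E_0f^2$. So we may regard $f$ as a polynomial in $(Y_1,Y_2)=(\theta_1,\theta_2)+(W_1,W_2)$, where $\theta_1,\theta_2$ are the signals in Lemma \ref{lem:cond}(b).

\subsection{Expansion in diagrams}

Let $M_\iota(U)=\E_\iota\exp(\langle\theta_1,U_1\rangle+\langle\theta_2,U_2\rangle)$, and write $M_1/M_0=\sum_\alpha c_\alpha U^\alpha/\alpha!$ in orthonormal coordinates. Taylor's formula and Gaussian integration by parts give
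\begin{equation}\label{eq:hermite}
\E_1f=\sum_{|\alpha|\le D}\frac{c_\alpha}{\alpha!}\E_0\partial^\alpha f=\E_0\Bigl[f\sum_{|\alpha|\le D}\frac{c_\alpha}{\alpha!}\mathrm{He}_\alpha(W_1,W_2)\Bigr].
\end{equation}
Hence $\Adv_D(\cG)^2\le\sum_{|\alpha|\le D}c_\alpha^2/\alpha!$. We may first remove from $M_1/M_0$ any terms whose differential operator annihilates $f$.

Take $k$ labelled edges, each with two half-edges, and $j$ labelled legs. A \emph{diagram} $\cP$ is a partition of the half-edges and legs into blocks of size at least two. Its blocks are the vertices of a multigraph with $k$ edges. Assign a coordinate of $x$ to each half-edge and a coordinate $A$ of $\xi$ to each leg, and give the block $B$ the tensor
\[
F_B=\sum_{i=1}^N\mathrm{cum}_i(B)\bigotimes_{\text{half-edges of }B}Ge_i\ \otimes\bigotimes_{\text{legs of }B}l_{iA}.
\]
Here $\mathrm{cum}_i(B)$ is the joint cumulant under $\cM_\iota$ of the assigned coordinates of $\hat x_i$. Multiply $\bigotimes_BF_B$ by the entry of $J^\iota$ on each edge, and sum over the assignments. We call the result $F^\iota_\cP$. The rows $\hat x_i$ are independent and centered, so the moment-cumulant formula gives
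\[
\E_\iota[\theta_1^{\otimes k}\otimes\theta_2^{\otimes j}]=N^{-k/2}\sum_\cP F^\iota_\cP .
\]
By the exponential formula, $\log M_\iota$ is the corresponding sum over connected diagrams. Therefore $M_1/M_0$ has the same expansion as $M_\iota$, with $F_\cP^\iota$ replaced by the product $F_\cP$ of the differences $F^1-F^0$ over the components of $\cP$.

Two kinds of components can be excluded.
\begin{enumerate}[(1)]
\item A tree has $F^1=F^0$. Indeed, a cumulant with exactly one coordinate of $u$ vanishes, since $\E[u_i\mid\xi_i]=0$. Legs carry coordinates of $\xi$, and $J$ is block diagonal. Working inward from the leaves, we see that only coordinates of $\xi$ occur, and their law is the same under both models.
\item Call a block \emph{plain} if it consists of two half-edges and no legs. A cycle of one or two plain blocks is a combination of the terms $(GU_1G)_{ii}$ or $(GU_1G)_{ii'}^2$. By the chain rule, $GU_1G$ acts in \eqref{eq:hermite} as the gradient in $Y$. These terms annihilate $f$, which is multilinear and does not involve the diagonal.
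\end{enumerate}
Summing over the diagrams with no such component, we obtain
\begin{equation}\label{eq:pairs}
\Adv_D(\cG)^2\le\sum_{k+j\le D}\frac1{2^kk!\,j!\,N^k}\sum_{\cP,\cP'}\langle F_\cP,F_{\cP'}\rangle .
\end{equation}
The factor $2^{-k}$ comes from the inner product $\frac12\Tr(AB)$. Since $|\mathrm{cum}_i(B)|\le(C|B|)^{|B|}$, the right side is always at most $N^{CD}$. From now on $\cG$ is as in Lemma \ref{lem:cond}(c).

\subsection{Estimate on the shared blocks}

Call a block \emph{shared} if it is a plain block of both $\cP$ and $\cP'$. Let $h$ be the number of half-edges outside the shared blocks. The edges and shared blocks form cycles, together with $h/2$ paths that end at these $h$ half-edges.

Suppose that a shared block is evaluated under $\cM_\iota$ in $\cP$ and under $\cM_{\iota'}$ in $\cP'$. Let $\mathbf C_i^\iota$ be the covariance of $\hat x_i$. Contracting the two factors in $\R^N$ gives
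\[
\sum_{i,i'}(G^2)_{ii'}^2\,\mathbf C_i^\iota\otimes\mathbf C_{i'}^{\iota'}=N\bigl(\E[\mathbf C^\iota\otimes\mathbf C^{\iota'}]+O(\eta)+o(1)\bigr),
\]
because $G^2-I$ has bounded norm and rank $O(\sqrt N)$. Along a path or a cycle we thus multiply copies of $NT_{\iota\iota'}$, where $T_{\iota\iota'}$ is close to $\E[J^\iota\mathbf C^\iota\otimes J^{\iota'}\mathbf C^{\iota'}]$. By \eqref{eq:subcritical}, \eqref{eq:rho} and the Cauchy--Schwarz inequality, $\|T_{\iota\iota'}^\ell\|\le C\lambda^\ell$ for a constant $\lambda\in(0,1)$, uniformly for small $\eta$.

A cycle of $\ell$ shared blocks is a component of both diagrams. It contributes a squared norm $N^\ell t_\ell$, where
\[
0\le t_\ell=\sum_{\iota,\iota'}(-1)^{\iota+\iota'}\Tr T_{\iota\iota'}^\ell\le C_1\lambda^\ell,\qquad C_1\ge1.
\]
There are $2^{\ell-1}(\ell-1)!$ ways to join $\ell$ edges in one cycle. Hence the terms of \eqref{eq:pairs} with $h=j=0$ sum to at most $\exp(\sum_{\ell\ge3}t_\ell/(2\ell))$. By \eqref{eq:split}, the parts involving $\bar\kappa\bar{\mathsf C}$ cancel in the limit of $t_\ell$. This bound therefore tends to $e^{V_{\epsilon,s}}$ as $N\to\infty$ and then $\eta\to0$.

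\subsection{Estimate on the other blocks}

Let $n=h+j\ge1$. Fix the model on each component that is not a shared cycle, and fix the coordinates on the $h$ half-edges and $j$ legs in both diagrams. There are at most $C^n$ choices. The shared blocks and the edges then contribute at most $C^h(\lambda N)^{k-h/2}C_1^{\#\text{cycles}}$. It remains to bound the inner product of the tensor products of the unshared blocks.

Let the block $B$ have $q_B$ half-edges and $j_B$ legs. There are no tree components, so $q_B\ge1$. By orthogonality of the vectors $e_i$, its Euclidean norm satisfies
\[
\|F_B\|\le(C|B|)^{|B|}N^{1/2-j_B/8}.
\]
For a plain block, $F_B$ is a matrix of bounded operator norm. Let $a$ be the number of plain blocks of $\cP'$ whose half-edges lie in two different blocks of $\cP$. We absorb each of these $a$ matrices into one of its two neighbors, at the cost of its operator norm. No tensor is then contracted with itself. By repeated use of the Cauchy--Schwarz inequality, such a contraction is at most the product of the Euclidean norms.

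Since there are no tree components, $\cP$ and $\cP'$ have $k-e$ and $k-e'$ blocks with $e,e'\ge0$. Of these, $h/2-e$ and $h/2-e'$ are unshared. The inner product is therefore at most
\begin{equation}\label{eq:gain}
(Cn)^{2n}N^{h/2-(e+e'+a)/2-j/4}.
\end{equation}

We now compare the gain in \eqref{eq:gain} with $n$. Let $n_1$ and $n_2$ count the blocks of $\cP$ that are not plain and have one and two half-edges, respectively. Each contains a leg, so $n_1+n_2\le j$. From $\sum_B(q_B-2)=2e$ we get $\sum_{q_B\ge3}q_B\le3(2e+n_1)$. So at most $6e+4j$ half-edges lie in blocks of $\cP$ that are not plain, and similarly for $\cP'$. An unshared half-edge that lies in a plain block of both diagrams belongs to one of the $a$ absorbed blocks. Hence
\[
n\le6(e+e')+2a+9j\le36\bigl((e+e'+a)/2+j/4\bigr).
\]

There are at most $(2k)^h$ choices for the unshared half-edges, and at most $n^{2n}$ for the two partitions of them and the legs. Complete the shared blocks to a perfect matching by a fixed pairing of the unshared half-edges. This shows that the sum of $C_1^{\#\text{cycles}}$ over the choices of shared blocks is at most
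\[
\prod_{i=0}^{k-1}(2i+C_1)\le2^kk!\,(k+1)^C .
\]
Since $n\le2D$, the terms of \eqref{eq:pairs} with $h+j\ge1$ sum in absolute value to at most
\[
\sum_{k\ge0}(k+1)^C\lambda^k\sum_{h+j\ge1}\bigl(CD^5N^{-1/36}\bigr)^{h+j}.
\]
This is $o(1)$, because $D^5\le N^{1/40}$. \qed

\section{Proofs of Lemmas \ref{lem:transport}--\ref{lem:sieve}}\label{app:alg}

\subsection{Tree polynomials}

Let $F$ be a fixed loopless multigraph with a weight $f_v(\sigma,y)$, polynomial in $y$, at each vertex. Let $S_F$ be the sum, over injective placements of its vertices in $[N]$, of the product of the weights and of the entries of $X$ on the edges. Let $\chi(F)$ be the number of vertices minus the number of distinct edges. For ideal hints, \eqref{eq:moments} gives
\begin{equation}\label{eq:count}
\E S_F=N^{\chi(F)}(\val_\mu(F)+o(1)).
\end{equation}
Here $\val_\mu(F)=0$ if some edge has multiplicity at least three. Otherwise it is the mean of $\prod_vf_v\prod\kappa_{\sigma_v\sigma_{v'}}$ for independent pairs $(\sigma_v,y_v)$, where the second product runs over the edges of multiplicity one. A product $S_FS_{F'}$ is the sum of $S_{F''}$ over all \emph{gluings} $F''$, which are obtained by identifying some vertices of $F$ with vertices of $F'$.

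A \emph{tree polynomial} $\phi$ is a linear combination of rooted simple trees whose weights depend only on $y$. We write $\phi(i)$ for the corresponding sum with the root at $i$. A vector of tree polynomials \emph{mimics} a random vector $\psi$ if, for ideal hints, its first two moments given the label of the root converge to those of $\psi$ given $\sigma$.

\begin{lemma}\label{lem:trees}
\begin{enumerate}[(a)]
\item For any hints and any connected $F$, $N^{-1}S_F=\val_\mu(F)\mathbf 1\{\chi(F)=1\}+o_\P(1)$.
\item Let $h_{ab}=\mu_a\cdot\mu_b$. There are tree polynomials that mimic a vector $\psi$ whose first two conditional moments are arbitrarily close to those of the posterior in the channel $H(h)$. If $\mu$ is constant on the classes of an equitable partition, these moments depend only on the class of $\sigma$ and on the quotient. The polynomials can be chosen equivariant under any group of symmetries of the model and $\mu$.
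\end{enumerate}
\end{lemma}

\begin{proof}
(a) If the weights do not involve $y$, apply \eqref{eq:count} to $S_F$ and $S_F^2$. Only the disjoint union contributes at order $N^2$. In general, take conditional expectations over the hints. The conditional mean of $S_F$ is a finite combination of sums without hints, whose coefficients are products of conditional moments of the $y_i$. The conditional variance is such a combination over connected gluings, so it is $O_\P(N)$.

(b) Suppose that $\phi$ mimics $\psi$, and put $\Sigma=\E[\psi\psi^T]$. Given $\sigma=a$, let $Z$ be Gaussian and independent of $y$, with covariance $\Sigma$ and mean $\sum_b\kappa_{ab}\E[\psi\mathbf 1_{\sigma=b}]$. Join a new root of weight $g(y)$ to the roots of copies of $\phi_{k_1},\dots,\phi_{k_n}$. A gluing of two such trees at the root is a tree only if it matches some children of the root and glues their subtrees in the same manner. A matched pair contributes an entry of $\Sigma$, and an unmatched child contributes an entry of the mean of $Z$. These trees therefore jointly mimic $g(y)$ times the Wick products of $Z_{k_1},\dots,Z_{k_n}$ with respect to $\Sigma$. By linearity, every polynomial in $(y,Z)$ can be mimicked.

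If $\psi$ is the posterior in the channel $H$, then $Z\sim\cN(\Gamma(H)\kappa e_\sigma,\Gamma(H))$, and $(y,Z)$ is equivalent to the channel $h+\Phi(H)$. The new posterior can be approximated in $L^2$ by a polynomial in $(y,Z)$. The moments of a fixed polynomial are continuous in the first two moments of $\psi$. The first claim follows by induction from $\psi=\pi$, and by taking enough steps. The second follows by the same induction, since equitability preserves the stated property of the mean of $Z$. For the third, average the polynomial over the group at each step.
\end{proof}

\subsection{Proof of Lemma \ref{lem:transport}}

Let $I'$ and $I''$ be the two groups, and put $\bw'=X_{I',[N]}\bw$ and $\bw''=X_{I'',I'}\bw'$. At each step the new rows are conditionally independent. By \eqref{eq:moments}, their conditional moments are bounded in terms of the empirical moments of the previous rows. Hence $\bw'$ and $\bw''$ satisfy the moment conditions of a list. By Chebyshev's inequality, their profiles are $\epsilon\sK f+o_\P(1)$ and $\epsilon^2\sK^2f+o_\P(1)$.

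Condition on the data used so far and on the labels. The rows of $c\epsilon^{-2}X_{[N],I''}\bw''$ are independent, with laws that depend only on their labels. Up to $o_\P(1)$, they have mean $c\,\sK^3f$, covariance $\Sigma=c^2\epsilon^{-4}(\bw'')^T\bw''/N$, and vanishing higher cumulants. For small $c$ we have $\Sigma\preceq I$ whp. We add independent $\cN(0,I-\Sigma)$ noise to each row. \qed

\subsection{Proof of Lemma \ref{lem:paths}}

Consider the channel $H(h)$, where $h$ is the Gram matrix of $\mu^0$. It is a lift, and by Lemma \ref{lem:se}(c) for the quotient it satisfies $r':=\rho(\Delta\diag m)\ge r>1$. Take $\phi$ and $\psi$ from Lemma \ref{lem:trees}(b). Let $\mathsf D_1$ and $\mathsf D_2$ be the diagonal matrices, indexed by pairs $(a,b)$, with entries $\E[\psi_a\mathbf 1_{\sigma=b}]$ and $\E[\psi_a\psi_b]$. Both matrices $T_k=(\Delta\otimes\Delta)\mathsf D_k$ have spectral radius close to $r'$. We fix $\phi$ so that the radius of $T_1$ exceeds $r_1$ and that of $T_2$ is below $r_2$, where $\lambda:=r_1/\sqrt{r_2}>1$.

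For labels $a_1,a_\ell$, define the matrix
\[
\Xi_{ij}=\sum_{a_2,\dots,a_{\ell-1}}\ \sum_{i=i_1,i_2,\dots,i_\ell=j}\ \prod_{k<\ell}\Delta_{a_ka_{k+1}}X_{i_ki_{k+1}}\prod_{k\le\ell}\phi_{a_k}(i_k),
\]
keeping only the terms in which all nodes are distinct. Let $\mathbf f_b=N^{-1/2}(\Delta_{\sigma_ib})_i$, so that $S^\Delta=\sum_b\pi_b\mathbf f_b\mathbf f_b^T$. Lemma \ref{lem:trees}(a) gives three limits at $\mu^0$. The constants below do not depend on $\ell$.

First, the limit of $\mathbf f_b^T\Xi\mathbf f_{b'}$ is the $((a_1,b),(a_\ell,b'))$ entry of
\[
(I\otimes\Delta)\mathsf D_1\bigl((\Delta\otimes\kappa)\mathsf D_1\bigr)^{\ell-1}(I\otimes\Delta).
\]
Since $\E[\psi\mid\sigma]$ depends only on the class, equitability lets us replace each $\kappa$ by $\Delta$, from left to right. Multiplying by $\Delta\otimes I$ on the left and by $(\Delta\otimes I)\mathsf D_1$ on the right then gives $T_1^{\ell+1}$. So we can choose $a_1,a_\ell,b,b'$ such that the limit has modulus at least $cr_1^\ell$.

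Second, a gluing of two paths at both ends is a tree only if the paths coincide. Hence $N^{-1}\|\Xi\|_F^2$ tends to an entry of $\mathsf D_2T_2^{\ell-1}$, which is at most $Cr_2^\ell$.

Third, the limits of $|\Xi^T\mathbf f_b|^2$ and $|\Xi\mathbf f_{b'}|^2$ are at most $C^\ell$. Indeed, two rooted trees with $O(\ell)$ vertices and bounded degrees have at most $C^\ell$ gluings at the root that are trees, and each has value at most $C^\ell$.

For fixed $\ell$, these bounds persist near $\mu^0$ up to a factor $2$. After dividing $\Xi$ by a constant multiple of $r_2^{\ell/2}$, we have whp
\[
\|\Xi\|_F^2\le N,\qquad |\mathbf f_b^T\Xi\mathbf f_{b'}|\ge c\lambda^\ell,\qquad |\Xi^T\mathbf f_b|\,|\Xi\mathbf f_{b'}|\le C^\ell .
\]
Let $P_\tau^L$ and $P_\tau^R$ project onto the left and right singular vectors of $\Xi$ with singular value above $\tau$. Let $P_\tau$ project onto the sum of their ranges, so that $\rank P_\tau\le2N/\tau^2$. The function $g(\tau)=|P^L_\tau\mathbf f_b|\,|P^R_\tau\mathbf f_{b'}|$ is nonincreasing, and
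\[
g(\tau)\le\min(C,C^\ell\tau^{-2}),\qquad \int_0^\infty g(\tau)\,\mathrm d\tau\ge|\mathbf f_b^T\Xi\mathbf f_{b'}|\ge c\lambda^\ell .
\]
For large $\ell$, one of the $O(\ell)$ powers of two in $[1,C^\ell]$ therefore satisfies $\tau g(\tau)\ge c\lambda^\ell/\ell$. Since $g(\tau)\le C\Tr(P_\tau S^\Delta)$, it suffices to fix $\ell$ large enough. \qed

\subsection{Proof of Lemma \ref{lem:sieve}}

Condition on the main labels and on the data used so far. Each spare node $j$ gives an independent sample $a=\sqrt N(X_{ij})_{i\le N}$. Put $Z=aa^T-\diag(a_i^2)$. Then $\E Z$ is $S$ without its diagonal, whose entries are $O(1/N)$. Given the label of $j$, the coordinates of $a$ are independent with bounded variances, and their mean vector has bounded norm. Thus $\E(\Tr BZ)^2\le C\|B\|_F^2$ for every $B$. Let $\mathcal E$ be the average of $n\le N$ samples of $Z$, minus $S$. For projections $P,\Pi$ of ranks at most $d,d'$, it follows that
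\begin{equation}\label{eq:sieve}
\E\|P\mathcal E\Pi\|_F^2\le C_0dd'/n .
\end{equation}

Put $P_1=P$ and
\[
n_t=\lfloor2^{-t}\epsilon N\rfloor,\qquad \vartheta_t=2^{-t}\vartheta/(2K),\qquad d_t=32^{1-t}c_0\epsilon\vartheta^2N .
\]
In round $t$ we use $n_t$ new samples, with error $\mathcal E_t$. We let $P_{t+1}$ project onto the eigenvectors of $P_t(S+\mathcal E_t)P_t$ whose eigenvalues have modulus above $\vartheta_t$. We continue while $d_{t+1}\ge2K$, so that $n_t\ge cN^{4/5}$ throughout. Let $\Pi_t$ project onto the range of $P_tSP_t$, which has dimension at most $K$. Call round $t$ \emph{good} if
\[
\|P_t\mathcal E_tP_t\|_F^2\le2^tC_0d_t^2/n_t,\qquad \|P_t\mathcal E_t\Pi_t\|_F^2\le2^tC_0Kd_t/n_t .
\]
If the round is good and $c_0$ is small, Weyl's inequality gives
\[
\rank P_{t+1}\le K+\vartheta_t^{-2}\|P_t\mathcal E_tP_t\|_F^2\le K+Cc_0d_t\le d_{t+1}.
\]
Moreover,
\[
\Tr((P_t-P_{t+1})S)=\Tr\bigl(\Pi_t(P_t-P_{t+1})P_tSP_t\Pi_t\bigr)\le K\vartheta_t+\sqrt K\,\|P_t\mathcal E_t\Pi_t\|_F\le2^{-t}\vartheta .
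\]
So the last projection has the required properties if all rounds are good. If its rank exceeds $64K$, we output zero.

It remains to bound the probability that round $t$ is the first that is not good. By \eqref{eq:sieve}, it is at most $2^{1-t}$, so it suffices to show that it tends to zero for each fixed $t$. The bias from the diagonal of $S$ has Frobenius norm $O(N^{-1/2})$ and can be ignored. Expanding the square over pairs of samples gives
\[
\Var\|P\mathcal E\Pi\|_F^2\le Cn^{-2}dd'+Cn^{-3}\E\|Z\Pi\|_F^4 .
\]
For $\Pi=P_t$ this is $O(N)$, since $\|Z\|_F\le|a|^2$ and $\E|a|^8\le CN^4$. The permitted deviation is of order $N$. For $\Pi=\Pi_t$ the permitted deviation is a constant, and we need $\E|Zv|^4=o(N^3)$ for unit vectors $v$. We have $|a_i|\le b$ with $1\le b^2=o(N)$. Put $s_i=\sum_{k\ne i}a_kv_k$. Any such partial sum has fourth moment at most $Cb^2$. Separating the coordinates $i$ and $i'$, we obtain
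\[
\E|Zv|^4=\sum_{i,i'}\E[a_i^2a_{i'}^2s_i^2s_{i'}^2]\le CNb^4+C\sum_{i\ne i'}\bigl(b^2+b^4(v_i^4+v_{i'}^4)\bigr)=o(N^3).
\]
Chebyshev's inequality completes the proof. \qed

\end{document}
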